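# Capacity and the Spectrum of Substructured Schwarz Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the coarse space of a two-level method is spanned by the dominant eigenfunctions of the smoother, its convergence factor is the modulus of the first discarded eigenvalue. The size of such a coarse space is therefore decided by the distribution of these eigenvalues. For the parallel Schwarz method, explicit formulas are available when variables separate.

We study this distribution at the continuous level for $-\operatorname{div}(a\nabla u)=f$ in dimension $d\ge2$. The coefficient is scalar, measurable, and bounded above and below, and the partition of unity vanishes near the interfaces. To every overlapping Lipschitz decomposition, with or without cross points, we associate a conformal capacity $\mathrm{Cap}$. The number of eigenvalues of modulus larger than $e^{-t}$ is, in integrated form and as $t\to\infty$, at most $\kappa\,\mathrm{Cap}\,t^{d-1}$, where $\kappa$ depends only on $d$. This gives convergence rates for spectral coarse spaces and for GMRES whose leading constants do not depend on $a$. For two-color decompositions whose subdomains have nonempty Lipschitz complements, the bound is attained along a sequence $t\to\infty$ by a generic continuous coefficient, in every dimension. In three dimensions the Laplacian can fail to attain it. For decompositions into cubes of size $H$ with overlap $2\delta$, the bound is the best coefficient-independent one up to a factor $1+O(\delta/H)$.

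## 1. Introduction

Consider an elliptic problem and an overlapping decomposition of its domain. The parallel Schwarz method can be written as an iteration on the interfaces, with an iteration operator $G$ and a substructured system operator $A=I-G$. Ciaramella and Vanzan [8] add a coarse correction that is also defined on the interfaces, and call the result the S2S method. If the coarse space is spanned by the $m$ dominant eigenfunctions of $G$, its convergence factor is $|\lambda_{m+1}|$. Hence
$$n(t):=\#\{k:\ |\lambda_k|>e^{-t}\}$$
is the dimension that a spectral coarse space needs in order to reach the factor $e^{-t}$. Our goal is to determine how $n(t)$ depends on the decomposition and on the coefficient.

The related literature can be divided into three groups. The first takes the spectrum as given and asks in which sense spectral coarse spaces are optimal; see [8, 9, 16, 24]. The eigenvalues themselves are computed in model geometries; see, e.g., [8, 11].

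The second group estimates the singular values of the operator that restricts local solutions to a smaller set. For measurable coefficients, Babuška and Lipton [1] proved a decay close to $\exp(-m^{1/(d+1)})$, and Ma [18] improved it to $\exp(-cm^{1/d})$. The role of the contrast is studied in [4], and two-level Schwarz methods based on these estimates in [21]. Through Weyl's inequality, such results give $|\lambda_m|\le C\exp(-cm^{1/d})$, with $c$ depending on the contrast. They give no lower bounds.

The third group contains sharp constants. Widths of classes of holomorphic functions are governed by a capacity [3, 23]. For solutions of polynomial growth in $\mathbb R^d$, dimension bounds of sharp order are proved in [10, 17], with a constant in [17] that is sharp for the Laplacian. These results do not cover the Schwarz operator, which need not be self-adjoint when there are cross points.

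We introduce a number $\mathrm{Cap}$ that depends only on the subdomains and on the supports of the partition of unity. Under the standing assumptions of Section 2 (Lipschitz sets, a scalar coefficient bounded above and below, and a partition of unity vanishing near the interfaces), we prove three results.

1. For every decomposition and every coefficient, $\int_{-\infty}^t n\le(\kappa\,\mathrm{Cap}+o(1))\,t^d/d$ (Theorem 4.2). The same constant bounds the superlinear convergence of GMRES (Theorem 4.3). No basis of eigenfunctions is assumed.
2. For two possibly disconnected subdomains with nonempty Lipschitz complements, and for all continuous coefficients outside a meager set, $n(t)\sim\kappa\,\mathrm{Cap}\,t^{d-1}$ along a sequence $t\to\infty$ (Theorem 5.2).
3. For decompositions into cubes, which have cross points, the supremum over all coefficients of the constant in item 1 is identified up to a factor $1+O(\delta/H)$ (Theorem 5.3).

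All three statements are asymptotic, and the $o(1)$ terms depend on the coefficient. The second has an unexpected consequence. On a cylindrical overlap in three dimensions, the Laplacian has a strictly smaller constant (Example 6.2). Separation of variables then predicts a coarse space size that fails for continuous coefficients arbitrarily close to $1$.

The upper bound develops the determinant argument on level sets of Li and Wang [17]. We add exponential weights, which differ between subdomains and need not be constant on the interfaces, and we allow complex coefficients. For the lower bound, we fill the overlap with insulated channels and continue analytically in the conductivity of the material between them. Analyticity in a conductivity ratio is classical for composites [14]. Subharmonicity was used to obtain generic spectral lower bounds by Christiansen and Hislop [6, 7] for resonances, and in [2] for transfer operators. That small perturbations can restore a Weyl law is known in another setting from [15].

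Section 2 defines $G$, and Section 3 defines the capacity. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 contains two examples and Section 7 our conclusions. The channels are constructed in the Appendix.

## 2. Substructured Schwarz domain decomposition methods

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and consider
$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
A *coefficient* is a real measurable function $a$ with $0<\operatorname{ess\,inf}a\le\operatorname{ess\,sup}a<\infty$.

Let $\Omega_1,\dots,\Omega_N\subset\Omega$ be Lipschitz open sets, not necessarily connected. The interfaces are $\Gamma_j:=\overline{\partial\Omega_j\cap\Omega}$, and the skeleton is $\mathcal S:=\bigcup_j\Gamma_j$. We fix Lipschitz functions $\chi_j\ge0$ on $\overline\Omega$ such that
$$\sum_j\chi_j=1,\qquad \operatorname{supp}\chi_j\cap\overline{\Omega\setminus\Omega_j}=\emptyset. \tag{2.1}$$
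Notice that $\chi_j$ vanishes near $\Gamma_j$. Where interfaces cross, this differs from [8], in which $\chi_j$ stays positive up to $\Gamma_j$.

Let $V:=H^1_0(\Omega)$, with complex scalars and the energy inner product. Let $P_j$ be the orthogonal projection onto $H^1_0(\Omega_j)$ and $Q_j:=I-P_j$. On $\Omega_j$, the function $Q_je$ solves the homogeneous equation with the boundary values of $e$. One parallel Schwarz step maps the error $e$ to
$$\widehat Ge:=\sum_j\chi_jQ_je .$$
This depends only on the trace of $e$ on $\mathcal S$. Thus $\widehat G$ induces an operator $G$ on the space $\mathcal H$ of these traces, with the quotient norm. We set $A:=I-G$.

Products $XY$ and $YX$ have the same nonzero eigenvalues with the same algebraic multiplicities. Hence so do $G$, $\widehat G$, and the operator on tuples $(\chi_ju_j|_{\mathcal S})_j$ used in [8]. We order them as $|\lambda_1|\ge|\lambda_2|\ge\cdots$, adding zeros if there are finitely many.

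Given a coarse space $V_c\subset\mathcal H$, let $P$ be the prolongation defined by a basis. Let $R$ be its adjoint for some continuous inner product on $\mathcal H$. The S2S iteration operator is $T:=(I-P(RAP)^{-1}RA)G$.

**Lemma 2.1 (Spectral coarse spaces; cf. [8]).** *The operator $G$ is compact and $A$ is invertible. If $V_c$ is an $m$-dimensional invariant subspace on which $G$ has the eigenvalues $\lambda_1,\dots,\lambda_m$, then $\rho(T)=|\lambda_{m+1}|$.*

*Proof.* For $u_j=Q_je$, testing with $\chi_j^2u_j$ gives $\int a|\nabla(\chi_ju_j)|^2=\int a|\nabla\chi_j|^2|u_j|^2$. Compactness follows from Rellich's theorem.

Let $e=\widehat Ge$ be real. By the De Giorgi–Nash theorem, $e$ and the $u_j$ are continuous up to the boundary. Suppose that $\max e>0$, and take a maximum point $x$ with largest first coordinate. Since $u_j\le\max e$, we have $u_j(x)=\max e$ whenever $\chi_j(x)>0$. By the strong maximum principle, $e=\max e$ on the boundary of the component of $\Omega_j$ containing $x$. This contradicts the choice of $x$. The same applies to $-e$, so $A$ is injective, and hence invertible.

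Finally, $AV_c=V_c$, so $RAP$ is invertible. The operator $T$ vanishes on $V_c$ and agrees with $G$ modulo $V_c$. ∎

Subdomains with disjoint closures can be merged without changing $G$. The case $N=2$ therefore contains all *two-color* decompositions, such as chains of strips.

**Lemma 2.2 (Two colors).** *If $N=2$, the nonzero eigenvalues of $G$ are $\pm c_k$, where $c_k$ are the nonzero singular values of $Q_2Q_1$.*

*Proof.* Since $\chi_1V\subset H^1_0(\Omega_1)$, we have $Q_1(\chi_1u_1+\chi_2u_2)=Q_1u_2$, and symmetrically for $Q_2$. The operator $\widehat G$ is the product of $e\mapsto(Q_1e,Q_2e)$ and $(u_1,u_2)\mapsto\chi_1u_1+\chi_2u_2$. The reversed product is the self-adjoint map $(u_1,u_2)\mapsto(Q_1u_2,Q_2u_1)$ on $Q_1V\times Q_2V$. ∎

## 3. The capacity of a decomposition

We call real Lipschitz functions $\varphi_1,\dots,\varphi_N$ on $\mathbb R^d$ *admissible* if
$$\varphi_\ell\ge\varphi_j+1\quad\text{on }\Gamma_j\cap\operatorname{supp}\chi_\ell\qquad\text{for all }j,\ell. \tag{3.1}$$
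Thus the weight drops by one wherever subdomain $\ell$ passes data to subdomain $j$. By (2.1), one admissible choice is $\varphi_j=0$ on $\Gamma_j$ and $\varphi_j=1$ on $\operatorname{supp}\chi_j$. We define
$$\mathrm{Cap}:=\inf\Big\{\sum_j\int_{\Omega_j}|\nabla\varphi_j|^d:\ (\varphi_j)\text{ admissible}\Big\}.$$

For $N=2$, put $E_0:=\Omega\setminus\overline{\Omega_1}$ and $E_1:=\Omega\setminus\overline{\Omega_2}$. The conformal capacity of the overlap is
$$\mathrm{cap}:=\inf\Big\{\int_\Omega|\nabla\psi|^d:\ \psi\text{ Lipschitz},\ \psi=0\text{ on }E_0,\ \psi=1\text{ on }E_1\Big\}.$$
The pair $(\psi,1-\psi)$ is admissible, so $\mathrm{Cap}\le2\,\mathrm{cap}$.

Let $d':=d/(d-1)$, and let $\kappa$ be the volume of the unit ball of $\mathbb R^{d-1}$ divided by $(2\pi)^{d-1}$. Thus $\kappa=1/\pi$ for $d=2$ and $\kappa=1/(4\pi)$ for $d=3$. The *Weyl constant* of a nonincreasing null sequence $\mu=(\mu_k)$ is
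$$W(\mu):=\limsup_{t\to\infty}\frac d{\kappa t^d}\sum_k\log_+(e^t\mu_k).$$
We write $W(a)$ for the Weyl constant of $(|\lambda_k|)$. In this case the sum equals $\int_{-\infty}^tn$. For a compact operator $X$, we write $W(X)$ for the Weyl constant of its singular values.

**Lemma 3.1 (Weyl constant and products).** *With $\Phi(c):=-\frac1{d'}(\kappa c)^{-1/(d-1)}$, it holds that*
$$\limsup_{m\to\infty}m^{-d'}\log(\mu_1\cdots\mu_m)=\Phi(W(\mu)).$$

*Proof.* We have $\sum_k\log_+(e^t\mu_k)=\max_{m\ge0}\,(mt+\log(\mu_1\cdots\mu_m))$. If $W(\mu)<c$, the choice $t=(m/\kappa c)^{1/(d-1)}$ gives $\log(\mu_1\cdots\mu_m)\le\Phi(c)m^{d'}$ for large $m$. Conversely, if this inequality holds for large $m$, maximizing over $m$ gives $W(\mu)\le c$. ∎

## 4. Convergence analysis

Let $X$ be a bounded operator between Hilbert spaces, with approximation numbers $s_k(X)$. Then $\|\Lambda^mX\|=s_1\cdots s_m$ is the largest factor by which $X$ expands $m$-dimensional volumes. We set
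$$D(X):=\sup_{m\ge0}\log\|\Lambda^mX\|=\sum_k\log_+s_k(X).$$
This quantity is additive for direct sums and satisfies $D(XY)\le D(X)+D(Y)$. For compact $X$, Weyl's inequality [13, Ch. II] gives $\sum_k\log_+|\lambda_k(X)|\le D(X)$.

We also use two classical facts.

- **(F1)** On a convex set of diameter $r$, a function of mean zero satisfies $\|v\|_{L^2}\le Cr\|\nabla v\|_{L^2}$, with $C$ independent of the set [20].
- **(F2)** Let $p,q$ be measurable and bounded above and below on a bounded Lipschitz domain in $\mathbb R^{d-1}$. The quotient $\int p|\nabla v|^2/\int q|v|^2$ on $H^1$ has $(\kappa+o(1))\,\omega^{d-1}\int(q/p)^{(d-1)/2}$ eigenvalues below $\omega^2$ [5].

### 4.1. A weighted estimate for one subdomain

Complex coefficients are needed only in Section 5. For a real coefficient, one takes $\theta=0$ and $\nu=1$ in the next lemma.

**Lemma 4.1 (Weighted local solves).** *Let $U\subset\Omega$ be a Lipschitz open set. Let $a$ be measurable, with $|a|$ bounded above and below and with values in a sector of opening less than $\pi$. Let $\theta$ be a real Lipschitz function such that $b:=\operatorname{Re}(e^{i\theta}a)$ has a positive lower bound, and set $\nu:=|a|/b$. For $F\in L^2(\Omega)^d$ define $\Pi F:=\nabla v$, where $v\in H^1_0(U)$ solves*
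$$\int a\nabla v\cdot\nabla\bar w=\int F\cdot\nabla\bar w\qquad\text{for all }w\in H^1_0(U).$$
*Then, for every real Lipschitz function $\varphi$ and every $\eta>0$,*
$$\limsup_{t\to\infty}t^{-d}\,D\big(e^{-\eta t}e^{t\varphi}\,\Pi\,e^{-t\varphi}\big)\le\frac\kappa d\int_U\nu^{d-1}|\nabla\varphi|^d .$$

*Proof.* Changing $\varphi$ by at most $\eta/4$ changes the approximation numbers by at most a factor $e^{\eta t/2}$. By approximation in $L^\infty\cap W^{1,d}$, we may therefore assume that $\varphi$ is affine, with nonzero gradient, on each simplex of a triangulation of a cube containing $\overline\Omega$. Let $\mathcal T$ be the set of simplices meeting $U$. We are free to refine the triangulation. We extend $v$ and $F$ by zero, and $b$ and $\nu$ by one.

*Step 1: an inequality on level sets.* Let $\Sigma_s:=\{\varphi=s\}$, with normal derivative $\partial_n$ and tangential gradient $\nabla_\Sigma$. Consider the following quadratic forms in $F$:
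$$e_s:=\int_{\varphi>s}b|\nabla v|^2,\qquad f_s:=\int_{\varphi>s}|F|^2,\qquad x^2:=\int_{\Sigma_s}\nu^2b\,|\nabla\varphi|\,|v|^2,$$
$$y^2:=\int_{\Sigma_s}\frac{b|\partial_nv|^2}{|\nabla\varphi|},\qquad \vartheta^2:=\int_{\Sigma_s}\frac{b|\nabla_\Sigma v|^2}{|\nabla\varphi|},\qquad z^2:=\int_{\Sigma_s}\frac{|F|^2}{|\nabla\varphi|}.$$
We let $F$ range over a fixed space $E$ of dimension $m$, so that statements for almost every $s$ hold on all of $E$. The coarea formula gives $-e_s'=y^2+\vartheta^2$ and $-f_s'=z^2$.

Test the equation with $\bar w=e^{i\theta}\bar v\min\{1,(\varphi-s)_+/h\}$, let $h\to0$, and take real parts. With $g_s:=\int_{\varphi>s}|v|^2$, we obtain
$$e_s\le x(y+Cz)+C\big(\sqrt{f_se_s}+\sqrt{g_se_s}+\sqrt{f_sg_s}\big).$$
Let $E_s\subset E$ be the subspace on which $v$ has mean zero over $\{\varphi>s\}\cap K$ for each $K\in\mathcal T$. Its codimension is at most $\#\mathcal T$. By (F1), $g_s/e_s$ is as small as we like on $E_s$ if the triangulation is fine. Given $\varepsilon\in(0,1)$, Young's inequality then provides a constant $\beta$ such that
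$$(1-\varepsilon)e_s\le x\,(y^2+\beta z^2)^{1/2}+\beta f_s\qquad\text{on }E_s. \tag{4.1}$$
Neither $\beta$ nor $\mathcal T$ depends on $E$, $s$ or $t$.

*Step 2: a differential inequality for volumes.* Define the positive definite form
$$q_s:=e^{2ts}(e_s+\beta f_s)+\int_{-\infty}^se^{2tr}e_r\,dr+e^{\eta t}\|e^{t\varphi}F\|^2 .$$
Its derivative is
$$q_s'=e^{2ts}\big[(2t+1)e_s+2t\beta f_s-(y^2+\beta z^2)-\vartheta^2\big]\le(2t+1)q_s .$$
Let $F\in E_s$ satisfy $q_s(F)=1$. Then $e^{2ts}e_s\le1$ and $e^{2ts}f_s\le e^{-\eta t}$. Put $\tau:=\min\{\vartheta/x,\ (t+\frac12)/(1-\varepsilon)\}$, where $\vartheta/x:=\infty$ if $x=0$. By (4.1),
$$y^2+\beta z^2+\vartheta^2\ge2\tau x(y^2+\beta z^2)^{1/2}\ge2\tau\big((1-\varepsilon)e_s-\beta f_s\big).$$
Hence, for large $t$,
$$q_s'(F)\le2\big(t+\tfrac12-(1-\varepsilon)\vartheta/x\big)_++1. \tag{4.2}$$

Let $\omega_k(s)^2$ be the eigenvalues of the quotient $\vartheta^2/x^2$ on $\bigoplus_{K\in\mathcal T}H^1(\Sigma_s\cap K)$, and set
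$$\Xi(s,t):=\sum_k\big(t+\tfrac12-(1-\varepsilon)\omega_k(s)\big)_+ .$$
Choose a $q_s$-orthonormal basis of $E_s$ that is orthogonal for the form $x^2$, and complete it to a $q_s$-orthonormal basis of $E$. The function $r\mapsto(t+\frac12-(1-\varepsilon)\sqrt r)_+$ is convex and nonnegative. By Jensen's inequality, its sum over the Rayleigh quotients of an orthogonal family is at most $\Xi(s,t)$. Summing (4.2), we get
$$(\log\det q_s)'\le2\,\Xi(s,t)+m+(2t+1)\#\mathcal T .$$

We integrate from $\min\varphi$ to $\max\varphi$. At the lower end, $q_s\le(C+e^{\eta t})\|e^{t\varphi}F\|^2$, because $\Pi$ is bounded. At the upper end, $q_s\ge(2t)^{-1}\int be^{2t\varphi}|\nabla v|^2$. Since $E$ is arbitrary,
$$\log\|\Lambda^m(e^{t\varphi}\Pi e^{-t\varphi})\|\le\int\Xi(s,t)\,ds+m\big(\tfrac12\eta t+\log t+C\big)+Ct .$$
For large $t$, the factor $e^{-\eta t}$ in the statement removes the term proportional to $m$.

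*Step 3: counting.* Cut each convex set $\Sigma_s\cap K$ by a grid of mesh $c/t$, with $c$ small. By (F1), each piece has only one Neumann eigenvalue in the range that contributes to $\Xi$. Thus $\Xi(s,t)\le Ct^d$, uniformly in $s$. By (F2), for almost every $s$,
$$t^{-d}\,\Xi(s,t)\to\frac\kappa d(1-\varepsilon)^{1-d}\sum_{K\in\mathcal T}\int_{\Sigma_s\cap K}(\nu|\nabla\varphi|)^{d-1}.$$
Dominated convergence and the coarea formula bound the limit superior in the statement by $\frac\kappa d(1-\varepsilon)^{1-d}\int_{\bigcup\mathcal T}\nu^{d-1}|\nabla\varphi|^d$. It remains to refine the triangulation and let $\varepsilon\to0$. ∎

### 4.2. Eigenvalues of the Schwarz operator

Eigenvalues do not depend on the norm. We exploit this by choosing a different weighted norm for each level $t$.

**Theorem 4.2 (Capacity bound).** *For every decomposition as in Section 2 and every coefficient $a$, it holds that $W(a)\le\mathrm{Cap}$. In particular, for every $c>\mathrm{Cap}$ and all sufficiently large $m$, the S2S method with a spectral coarse space of dimension $m$ satisfies*
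$$\rho(T)\le\exp\Big(-\frac{d-1}d\Big(\frac m{\kappa c}\Big)^{1/(d-1)}\Big).$$

*Proof.* Fix admissible weights and $\eta\in(0,1/5)$. Choose Lipschitz functions $\zeta_j$, equal to one near $\Gamma_j$, with supports so close to $\Gamma_j$ that
$$\varphi_\ell\ge\varphi_j+1-\eta\quad\text{on }\operatorname{supp}\zeta_j\cap\operatorname{supp}\chi_\ell. \tag{4.3}$$
On $\Omega_j$ we have $Q_je=Q_j(\zeta_je)$. Hence $\widehat G=\mathsf B\mathsf C$, where $\mathsf Ce:=(\zeta_je)_j$ and $\mathsf Bg:=\sum_\ell\chi_\ell Q_\ell g_\ell$. The compact operator $\widetilde G:=\mathsf C\mathsf B$ on $V^N$ has the same nonzero eigenvalues as $G$.

We use two norms on $V^N$:
$$|g|_t^2:=\sum_j\|e^{t\varphi_j}\nabla g_j\|^2,\qquad\|g\|_t^2:=|g|_t^2+\sum_j\|e^{t\varphi_j}g_j\|^2 .$$
Write $\widetilde G=\mathsf M\,\iota\,\mathsf Q$, with the following three factors.

- The operator $\mathsf Q:=\bigoplus_jQ_j$ acts in the norm $|\cdot|_t$. We have $s_k(Q_j)\le1+s_k(P_j)$, so $D(e^{-2\eta t}Q_j)\le D(e^{-\eta t}P_j)$ for large $t$. Since $\nabla P_jg=\Pi(a\nabla g)$ with $U=\Omega_j$, Lemma 4.1 bounds the right-hand side.
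- The operator $\iota$ is the identity from $|\cdot|_t$ to $\|\cdot\|_t$. Its norm is at most $e^{Ct}$. Fix a grid on whose cubes each $\varphi_j$ oscillates by at most $\eta/2$. On functions whose zero extensions have mean zero on every cube, the norm is at most $Ce^{\eta t/2}$. This subspace has a fixed finite codimension, so $D(e^{-\eta t}\iota)=O(t)$.
- The operator $\mathsf Mu:=(\zeta_j\sum_\ell\chi_\ell u_\ell)_j$ acts from $\|\cdot\|_t$ to $|\cdot|_t$. By (4.3), its norm is at most $Ce^{-(1-\eta)t}$. Hence $D(e^{(1-2\eta)t}\mathsf M)=0$ for large $t$.

Therefore, in the norm $|\cdot|_t$,
$$D\big(e^{(1-5\eta)t}\widetilde G\big)\le\frac\kappa d\Big(\sum_j\int_{\Omega_j}|\nabla\varphi_j|^d+o(1)\Big)t^d. \tag{4.4}$$
We apply Weyl's inequality, let $\eta\to0$, and minimize over the weights. This gives $W(a)\le\mathrm{Cap}$. The second claim follows from Lemmas 2.1 and 3.1, since $|\lambda_{m+1}|^m\le|\lambda_1\cdots\lambda_m|$. ∎

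### 4.3. Krylov acceleration

For a nonnormal operator, eigenvalues alone do not control GMRES. However, (4.4) also bounds the resolvent, and this can be converted into residual polynomials by a classical argument; see [19].

**Theorem 4.3 (Superlinear convergence of GMRES).** *In the setting of Theorem 4.2, let $c>\mathrm{Cap}$. For all sufficiently large $k$, uniformly in the initial residual, GMRES for the operator $A$ on $\mathcal H$ satisfies*
$$\|r_k\|\le\exp\Big(-\frac{d-1}d\,k\Big(\frac k{\kappa c}\Big)^{1/(d-1)}\Big)\|r_0\| .$$

*Proof.* First take $\zeta_j$ with support disjoint from $\operatorname{supp}\chi_j$, and $\varphi_j$ equal to $0$ on the former set and to $1$ on the latter. The factorization above, applied to $\chi_jQ_j=\chi_jQ_j\zeta_j$, gives $D(e^{t/2}\chi_jQ_j)\le Ct^d$ in the norm of $V$. Hence $s_i(\mathsf B)\le C\exp(-c_0i^{1/(d-1)})$ for some $c_0>0$, and $\widetilde G$ is of trace class.

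Now take nearly optimal weights and $|z|=e^{(1-5\eta)t}$. The norms $|\cdot|_t$ and $|\cdot|_0$ are equivalent with constants $e^{Ct}$. In the norm $|\cdot|_t$ we therefore have $\sum_i\min\{1,s_i(z\widetilde G)\}=O(t^{d-1})$. For trace class operators,
$$\|\det(I-X)(I-X)^{-1}\|\le\prod_i(1+s_i(X));$$
see [13, Ch. V, Theorem 5.1]. Fix $c'\in(\mathrm{Cap},c)$ and take $\eta$ small. By (4.4), the entire function $\mathcal R(z):=\det(I-z\widetilde G)(I-z\widetilde G)^{-1}$ satisfies, in the fixed norm $|\cdot|_0$,
$$\log\|\mathcal R(z)\|\le\frac{\kappa c'}d(\log|z|)^d\qquad\text{for large }|z| .$$

Write $\det(I-z\widetilde G)=\sum_i\delta_iz^i$. The $k$th Taylor coefficient of $\mathcal R$ is $p_k(\widetilde G)$, where $p_k(x):=\sum_{i\le k}\delta_ix^{k-i}$. Cauchy's estimate gives $\log\|p_k(\widetilde G)\|\le\Phi(c')k^{d'}$ for large $k$. Moreover, $p_k(1)\to\det(I-\widetilde G)\ne0$ and $\widehat Gp_k(\widehat G)=\mathsf Bp_k(\widetilde G)\mathsf C$. The claim follows by using $Gp_{k-1}(G)/p_{k-1}(1)$ as residual polynomial. ∎

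## 5. Construction of extremal coefficients

### 5.1. Two colors and generic coefficients

In this subsection we assume:

**(H)** $N=2$, and $E_0$ and $E_1$ are nonempty Lipschitz open sets.

The next lemma says that perfectly insulated channels can realize almost all of the capacity. It is proved in the Appendix.

**Lemma 5.1 (Channels).** *Assume (H). Let $a_0\in C^\infty(\overline\Omega)$ be positive and $\eta>0$. There exist a finite union $Z\Subset\Omega$ of Lipschitz domains with disjoint closures, and open sets $Z_i\subset Z\cap E_i$, $i=0,1$, with the following properties.*

*(a) Each $u\in H^1(Z)$ has an extension $\tilde u\in V$ with*
$$\int_\Omega a_0|\nabla\tilde u|^2\le2^{d+1}\int_Za_0|\nabla u|^2+C\int_Z|u|^2 .$$

*(b) For $F\in L^2(Z_0)^d$, let $v$ solve $\int_Za_0\nabla v\cdot\nabla\bar w=\int_{Z_0}F\cdot\nabla\bar w$ for all $w\in H^1(Z)$. The operator $M_0F:=\nabla v|_{Z_1}$ satisfies $W(M_0)\ge\mathrm{cap}-\eta$.*

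The factor $2^{d+1}$ does not depend on $\eta$. This is what allows us to pass from infinite contrast to a contrast close to one.

**Theorem 5.2 (Generic Weyl law along a sequence).** *Assume (H). Then $\mathrm{Cap}=2\,\mathrm{cap}$, and $W(a)=\mathrm{Cap}$ for all $a$ in a dense $G_\delta$ subset of $\{a\in C(\overline\Omega):a>0\}$. For each such $a$ there is a sequence $t_i\to\infty$ with*
$$n(t_i)=(\kappa\,\mathrm{Cap}+o(1))\,t_i^{d-1}.$$

*Proof.* Fix a smooth positive $a_0$ and $\varepsilon\in(0,1)$. Let $\eta\in(0,\mathrm{cap})$, and take $Z$ from Lemma 5.1. For $g\in\mathbb C\setminus(-\infty,0]$, define $a_g:=a_0$ on $Z$ and $a_g:=ga_0$ elsewhere. Let $\Pi_g$ be the operator of Lemma 4.1 for $a_g$ and $U=\Omega$, and set
$$M(g):L^2(Z_0)^d\to L^2(Z_1)^d,\qquad M(g)F:=(\Pi_gF)|_{Z_1}.$$

*Step 1: an upper bound for complex $g$.* Let $\theta=-\frac12\arg g$ on $\partial Z$. At distance at least $r$ from $\partial Z$, let $\theta=0$ in $Z$ and $\theta=-\arg g$ outside $Z$. In between, interpolate linearly in the distance. Then $\nu\le1/\cos(\frac12\arg g)$ everywhere, and $\nu=1$ at distance at least $r$ from $\partial Z$.

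If $\psi$ is a competitor for $\mathrm{cap}$, then $e^tM(g)$ is a block of $e^{t\psi}\Pi_ge^{-t\psi}$. Applying Lemma 4.1 and letting $r\to0$, we obtain
$$W(M(g))\le\mathrm{cap}\qquad\text{for all }g\in\mathbb C\setminus(-\infty,0]. \tag{5.1}$$

*Step 2: continuation to a fixed disc.* Give $V$ the energy product of $a_0$, and define $B$ by $\langle Bu,w\rangle=\int_Za_0\nabla u\cdot\nabla\bar w$. Then $0\le B\le I$ and
$$\Pi_gF=\nabla\big(B+g(I-B)\big)^{-1}\widehat F ,$$
where $\widehat F$ represents $w\mapsto\int_{Z_0}F\cdot\nabla\bar w$. Notice that $\widehat F\in V':=(\ker B)^\perp$.

Let $u\in V'$, and let $\tilde u$ extend $u|_Z$ as in Lemma 5.1(a). Then $u-\tilde u\in\ker B$, and so
$$\|u\|^2\le\|\tilde u\|^2\le2^{d+1}\langle Bu,u\rangle+C\|u\|^2_{L^2(Z)} .$$
The last form is compact. Hence the spectrum of $B|_{V'}$ below $b_*:=2^{-d-2}$ consists of finitely many positive eigenvalues $b_1,\dots,b_L$, repeated according to multiplicity.

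Consider the disc $\mathcal D:=\{|g-1|<1+b_*/2\}$, which contains $0$ and does not depend on $\eta$. For $b\in[b_*,1]$, the function $b+g(1-b)$ has no zero in $\overline{\mathcal D}$. Near $\overline{\mathcal D}$, the operator $M(g)$ is therefore a holomorphic function plus $L$ fixed operators of rank at most one, multiplied by $(b_i+g(1-b_i))^{-1}$. Its value at $g=0$ is $M_0$.

An exterior power is affine in the coefficient of a rank-one summand. With $q(g):=\prod_i(b_i+g(1-b_i))$, it follows that $q(g)\Lambda^mM(g)$ is holomorphic near $\overline{\mathcal D}$, with norm at most $C^m$ on $\overline{\mathcal D}$. Thus the functions
$$p_m(g):=m^{-d'}\log\|q(g)\Lambda^mM(g)\|$$
are subharmonic and bounded above uniformly in $m$. By Lemma 3.1, $\limsup_mp_m(g)=\Phi(W(M(g)))$ whenever $q(g)\ne0$.

*Step 3: from $g=0$ to $g$ close to one.* Let $\mathcal I:=[1-\varepsilon,1]$, and let $\omega>0$ be the harmonic measure of $\mathcal I$ in $\mathcal D\setminus\mathcal I$, seen from $0$. It depends only on $\varepsilon$ and $d$. We bound $p_m(0)$ by the average of $p_m$ with respect to harmonic measure. The reverse Fatou lemma, (5.1) and Lemma 5.1(b) give
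$$\Phi(\mathrm{cap}-\eta)\le(1-\omega)\,\Phi(\mathrm{cap})+\omega\sup_{g\in\mathcal I}\Phi(W(M(g))).$$
Since $\omega$ does not depend on $\eta$, we can choose $\eta$ and $g\in\mathcal I$ so that $W(M(g))$ is as close to $\mathrm{cap}$ as we like.

For this real coefficient $a_g$, the solution $v$ with $\nabla v=\Pi_gF$ satisfies $v=Q_1v$, because $Z_0\subset E_0$. It also satisfies $v=Q_2v$ on $Z_1\subset E_1$. Hence $s_k(M(g))\le Cc_k(a_g)$, with $c_k$ as in Lemma 2.2. We have found a coefficient with $|a_g-a_0|\le\varepsilon a_0$ for which the Weyl constant of $(c_k)$ is at least $\mathrm{cap}$ minus an arbitrarily small number.

*Step 4: the category argument.* For $i\ge1$, let $\mathcal O_i$ be the set of positive continuous $a$ such that
$$m^{-d'}\log\big(c_1(a)\cdots c_m(a)\big)>\Phi(\mathrm{cap})-1/i\qquad\text{for some }m\ge i .$$
If coefficients converge almost everywhere, with uniform upper and lower bounds, then the projections $Q_j$ converge strongly and the energy forms converge pointwise. The product $c_1\cdots c_m$ is a supremum of volume ratios, and is thus lower semicontinuous under this convergence.

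Consequently, $\mathcal O_i$ is open. By Step 3 and Lemma 3.1, it contains continuous approximations of a suitable $a_g$ that lie between $(1-\varepsilon)a_0$ and $a_0$. Hence $\mathcal O_i$ is dense, and $\bigcap_i\mathcal O_i$ is a dense $G_\delta$ set by Baire's theorem. On this set, Lemmas 2.2 and 3.1 and Theorem 4.2 give
$$2\,\mathrm{cap}\le W(a)\le\mathrm{Cap}\le2\,\mathrm{cap}.$$

Finally, let $\mathcal N(t):=\int_{-\infty}^tn$, and let $t_i$ realize the limit superior that defines $W(a)$. For $h\in(0,1)$,
$$\frac{\mathcal N(t_i)-\mathcal N(t_i-ht_i)}{ht_i}\le n(t_i)\le\frac{\mathcal N(t_i+ht_i)-\mathcal N(t_i)}{ht_i}.$$
We bound $\mathcal N(t_i\pm ht_i)$ by Theorem 4.2, let $i\to\infty$, and then let $h\to0$. ∎

### 5.2. Decomposition into many subdomains

Let $\Omega$ be a cube divided into at least $2^d$ congruent cells of side $H$, and let $n_f$ be the number of interior faces. Let $\Omega_j$ be the part of $\Omega$ covered by the $j$th cell enlarged by $\delta\le H/8$ in each coordinate direction. Assume that $\chi_j$ is supported in the cell enlarged by $\delta/2$.

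**Theorem 5.3 (Sharpness with cross points).** *For this decomposition, with the supremum taken over all coefficients,*
$$2n_f\Big(\frac{H-6\delta}{2\delta}\Big)^{d-1}\le\sup_aW(a)\le\mathrm{Cap}\le2n_f\Big(\frac H{2\delta}\Big)^{d-1}\Big(1+C_d\frac\delta H\Big).$$

*Proof.* We begin with the last inequality. Choose a function $\xi$ with values in $[1,4]$ and Lipschitz constant $C/\delta$. We require $\xi=4$ where at least two coordinates are within $2\delta$ of a grid plane, and $\xi=1$ where at most one coordinate is within $3\delta$ of a grid plane. Set
$$\varphi_j:=\xi\min\{1,\operatorname{dist}_\infty(\cdot,\Gamma_j)/(2\delta)\}.$$
On $\mathcal S\cap\operatorname{supp}\chi_j$ the distance is at least $\delta/2$, and it is at least $2\delta$ wherever $\xi<4$. Thus $\varphi_j\ge1$ on this set, and the weights are admissible. Each interior face of the $j$th cell contributes at most $(H/2\delta)^{d-1}$ to the energy of $\varphi_j$. The neighborhoods of the faces of codimension two contribute $O((H/\delta)^{d-2})$. Summing over $j$ gives the bound.

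For the first inequality, shrink each interior face by $3\delta$ on all sides, and thicken it to $|x|<2\delta$ in the normal coordinate $x$. Let $Z$ be the union of these disjoint boxes. Take $a_g=1$ on $Z$ and $a_g=g$ elsewhere.

On $H^1_0(\Omega_j)$, let $B_j$ represent the energy over $Z\cap\Omega_j$, as in Step 2 above. Extension by reflection shows that $B_j$ is invertible on $(\ker B_j)^\perp$. We have
$$P_j(g)e=\big(B_j+g(I-B_j)\big)^{-1}(F_1+gF_2),$$
where $F_1\perp\ker B_j$ and $F_2$ represent the parts of $w\mapsto\int\nabla e\cdot\nabla\bar w$ inside and outside $Z$. Hence $\widehat G(g)$ extends holomorphically to a neighborhood of a disc $|g|\le r$. It is compact for $g>0$, and therefore on the whole disc by analytic continuation.

At $g=0$, the local problems in $Z$ decouple from the rest. Each box meets two interfaces, at $x=\pm\delta$, and the local solutions satisfy Neumann conditions on their other faces. Let $\phi$ be a Neumann eigenfunction of the shrunken face, with eigenvalue $\tau^2$. The functionals $e\mapsto\int\phi\,(e|_{x=\delta}\pm e|_{x=-\delta})$ are then left eigenvectors of $\widehat G(0)$, with eigenvalues
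$$\pm\frac{\cosh(\tau\delta)}{\cosh(3\tau\delta)},$$
whose modulus is at least $e^{-2\tau\delta}$. Thus the eigenvalues of $\widehat G(0)$ have Weyl constant at least $w_0:=2n_f((H-6\delta)/2\delta)^{d-1}$.

The logarithm of the spectral radius of a holomorphic operator function is subharmonic [22]. Applied to $\Lambda^m\widehat G(g)$, this shows that $m^{-d'}\log|\lambda_1(g)\cdots\lambda_m(g)|$ is subharmonic. It is at most $Cm^{1-d'}$ on the disc. Let $\omega$ be the harmonic measure of the slit $[r',r]$ in the slit disc, seen from $0$. As in Step 3 above,
$$\Phi(w_0)\le\omega\sup_{g\in[r',r]}\Phi(W(a_g)).$$
Since $\omega\to1$ as $r'\to0$, the claim follows. ∎

## 6. Examples

**Example 6.1.** Consider the Laplacian on a rectangle of height $\widetilde L$, split into two rectangles with overlap $2\delta$, as in [8]. Here $\mathrm{Cap}=\widetilde L/\delta$. Separation of variables gives $c_k\sim e^{-2\pi k\delta/\widetilde L}$, so $n(t)\sim\widetilde Lt/(\pi\delta)=\kappa\,\mathrm{Cap}\,t$. In this geometry the Laplacian attains the bound.

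**Example 6.2.** In cylindrical coordinates, let $\Omega=\{r<R_3\}\times(0,1)$, $\Omega_1=\Omega\cap\{r<R_2\}$ and $\Omega_2=\Omega\cap\{r>R_1\}$, where $0<R_1<R_2<R_3$. With $\mu:=\int_{R_1}^{R_2}r^{-1/2}dr$, minimization along rays gives $\mathrm{Cap}=2\,\mathrm{cap}=4\pi\mu^{-2}$.

Let $a=1$. Each pair $(\ell,k)\in\mathbb Z\times\pi\mathbb N$ of angular and axial frequencies contributes one singular value of $Q_2Q_1$. Put $\tau_r:=(k^2+\ell^2/r^2)^{1/2}$. The energy of the corresponding harmonic function inside radius $r$ is proportional to $e(r)=ruu'$, and $e'=r(u'^2+\tau_r^2u^2)\ge2\tau_re$. The singular value is therefore at most $C\exp(-\int_{R_1}^{R_2}\tau_r\,dr)$. Counting lattice points gives
$$W(1)\le4|\mathcal A|,\qquad\mathcal A:=\Big\{(\ell,k)\in\mathbb R^2:\int_{R_1}^{R_2}\tau_r\,dr\le1\Big\}.$$
The norms $\sqrt r\,\tau_r$ are distinct, and their unit balls all have area $\pi$. We compute $|\mathcal A|$ in polar coordinates and apply Jensen's inequality to the strictly convex function $x^{-2}$, with the probability measure $r^{-1/2}dr/\mu$. This gives $|\mathcal A|<\pi\mu^{-2}$.

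Hence $W(1)<\mathrm{Cap}$. By Theorem 5.2, however, $W(a)=\mathrm{Cap}$ for continuous coefficients arbitrarily close to $1$ in the maximum norm.

## 7. Conclusions

We bounded the spectrum of the substructured parallel Schwarz operator by a capacity of the decomposition, for scalar measurable coefficients and in the presence of cross points. For two colors under (H), this capacity is the exact Weyl constant of a generic continuous coefficient in every dimension. For cubes, it is the worst-case constant up to a factor $1+O(\delta/H)$.

We have not proved that $\sup_aW(a)=\mathrm{Cap}$ when there are cross points, nor that the GMRES bound is attained. The asymptotic formula of Theorem 5.2 is established only along a sequence, and in the uniform topology on coefficients. The results concern the continuous problem and are not uniform in the contrast at a fixed coarse dimension.

## 8. Appendix

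We prove Lemma 5.1. The channels follow a nearly optimal flow through the overlap. Such a flow shears its cross-sections, which costs capacity, as in Example 6.2. We therefore keep the cross-sections cubic and rearrange the channels from time to time. It suffices to obtain (b) with an error that tends to zero with $\eta$.

*Step 1: a nearly optimal flow.* This is a form of the duality between capacity and extremal length [25]. Let $O:=\Omega_1\cap\Omega_2$. Consider real fields $J\in C_c^\infty(\Omega)^d$ whose divergence is supported in $E_0\cup E_1$, and define their flux by $\mathcal F(J):=\int_{E_0}\operatorname{div}J$. For each competitor $\psi$ we have $\mathcal F(J)=\int_O\nabla\psi\cdot J$. Hence $\gamma_*:=\sup\mathcal F(J)/\|J\|_{L^{d'}(O)}$ is finite.

By the Hahn–Banach theorem, $\mathcal F$ is represented by a field in $L^d(O)^d$ of norm $\gamma_*$. Its zero extension annihilates all divergence-free test fields, so it equals $\nabla\psi$ for some $\psi\in W^{1,d}(\Omega)$. Every function in $C_c^\infty(E_0\cup E_1)$ with mean zero is the divergence of one of our fields. It follows that, after adding a constant, $\psi=0$ on $E_0$ and $\psi=1$ on $E_1$.

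The sets $E_i$ are Lipschitz and have disjoint closures, so $\psi$ is a $W^{1,d}$ limit of Lipschitz competitors. Thus $\gamma_*^d\ge\mathrm{cap}$. We can therefore choose $J$ with $\mathcal F(J)=1$, and smoothly bounded compact sets $K_i\subset E_i$ whose interiors cover $\operatorname{supp}\operatorname{div}J$, such that
$$\int_{\Omega\setminus(K_0\cup K_1)}|J|^{d'}\le\mathrm{cap}^{-1/(d-1)}+\eta. \tag{8.1}$$

*Step 2: flow boxes.* Outside $K_0\cup K_1$, the flow of $J$ preserves volume. Hence almost every trajectory that leaves $K_0$, with respect to flux, meets $K_0\cup K_1$ again in finite time. By Sard's theorem for the flow map on $\partial K_i\times\mathbb R$, almost all of them do so transversally. The trajectories returning to $K_0$ carry at most the inflow of $K_0$. Those reaching $K_1$ therefore carry a flux of at least one.

Transversal passage from $K_0$ to $K_1$ is an open condition. We obtain finitely many smooth embeddings $\Psi:[0,1]\times Y\to\Omega$ with disjoint images, where each $Y\subset\mathbb R^{d-1}$ is a closed cube, such that:

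- each curve $\gamma_y:=\Psi(\cdot,y)$ is a trajectory from $\partial K_0$ to $\partial K_1$ outside these two sets;
- the flux measure is $dy$, and $\sum|Y|\ge1-\eta$.

All these objects extend slightly beyond $s\in[0,1]$. Let $\ell(y)$ be the integral of $|J|^{1/(d-1)}$ along $\gamma_y$ with respect to arclength. Then $\sum\int_Y\ell\,dy$ is at most the integral in (8.1). By Hölder's inequality,
$$\sum\int_Y\ell^{1-d}\,dy\ge(1-\eta)^d\big(\mathrm{cap}^{-1/(d-1)}+\eta\big)^{1-d}. \tag{8.2}$$

*Step 3: packing.* Let $\mathsf N(s,y):\mathbb R^{d-1}\to\gamma_y'(s)^\perp$ be a smooth orthonormal frame, parallel along $\gamma_y$ in the sense that the columns of $\partial_s\mathsf N$ are tangent to $\gamma_y$. Put $r_0:=|J|^{-1/(d-1)}$ and $\mathsf A:=r_0^{-1}\mathsf N^\top\partial_y\Psi$. Conservation of flux gives $|\det\mathsf A|=1$.

Let $\mathcal Q:=(-\frac12,\frac12)^{d-1}$. For a large integer $n_0$, each parallelepiped $\mathsf A(s,y)\mathcal Q$ contains $n_0$ disjoint closed axis-parallel cubes of side $r_*$, where $n_0r_*^{d-1}=1-\eta$. A packing remains valid for nearby $(s,y)$. After subdividing $Y$, we can thus split $[0,1]$ into finitely many closed intervals, near each of which one packing is valid for all $y\in Y$.

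At a common endpoint, both packings lie in one convex open set that is contained in all the relevant parallelepipeds. We join them by shrinking the cubes, moving their centers without collisions, and expanding them again. This is possible for $d\ge3$. For $d=2$, the parallelepiped is constant and no transition is needed.

Each transition is a fixed path of packings, whose side length has a positive lower bound. We run through it on a very short interval of $s$. This gives smooth centers $p_i(s)$ and a smooth side length $r(s)>0$ such that, integrating with respect to arclength,
$$\int_{\gamma_y}\frac1{r_0r}\le(1+\eta)\frac{\ell(y)}{r_*}. \tag{8.3}$$

All these data are now fixed. Let $h>0$ be small, and take the cells $y+h\mathcal Q$ of a grid that lie in $Y$. For each cell and each $i\le n_0$, define a channel by
$$X(s,z):=\gamma_y(s)+h\,\mathsf N(s,y)\big(\mathsf p(s)+\mathsf r(s)z\big),\qquad z\in\mathcal Q,$$
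where $\mathsf p:=r_0p_i$ and $\mathsf r:=r_0r$. The second component of $\Psi^{-1}X(s,z)$ is $y+h\mathsf A^{-1}(p_i+rz)+O(h^2)$. For small $h$, channels of different cells are therefore disjoint. Channels of one cell are disjoint by construction. Both statements persist if $\mathcal Q$ is enlarged by a small amount independent of $h$.

*Step 4: almost conformal coordinates.* From now on $s$ is arclength, and the constants in $O(\cdot)$ are uniform over all channels. Put $\sigma_0:=\int_0^sds/(h\mathsf r)$. Since the frame is parallel, the Euclidean metric is
$$(h\mathsf r)^2\Big[(1+O(h))\,d\sigma_0^2+\big|dz+h(\mathsf p'+\mathsf r'z)\,d\sigma_0\big|^2\Big].$$
The field $\mathsf p'+\mathsf r'z$ is a gradient in $z$. In the coordinate
$$\sigma:=\sigma_0+h\big(\mathsf p'\cdot z+\tfrac12\mathsf r'|z|^2\big),$$
the mixed terms in the bracket are therefore $O(h^2)$. All its coefficients are smooth functions of $(h\sigma,z,h)$.

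Let $L:=\int_{\gamma_y}ds/(h\mathsf r)=O(1/h)$. The orthogonal trajectories of the level sets of $\sigma$ satisfy $dz/d\sigma=O(h^2)$. The one starting at $z=\zeta$ thus has $z=\zeta+O(h)$ for $0\le\sigma\le L$, smoothly in $(h\sigma,\zeta,h)$. We redefine the channel as the union of these trajectories over $\zeta\in\mathcal Q$. The channels still have disjoint closures.

In the coordinates $(\sigma,\zeta)$ there are no mixed terms. Up to the factor $h^{d-2}$, the energy for the coefficient $a_0$ is
$$\int_0^L\!\!\int_{\mathcal Q}w(\sigma)\big(\alpha\,u_\sigma^2+\Theta\nabla_\zeta u\cdot\nabla_\zeta u\big)\,d\zeta\,d\sigma ,$$
where $w$ is a smooth positive function of $h\sigma$. With $\beta:=w'/w$, we have
$$\alpha-1,\ \ \Theta-I,\ \ \beta=O(h),\qquad\alpha_\sigma,\ \ \Theta_\sigma,\ \ \beta'=O(h^2). \tag{8.4}$$

Let $Z$ be the union of the channels, and let $Z_0$ and $Z_1$ be the parts where $\sigma<1$ and $\sigma>L-1$. For small $h$ we have $Z_i\subset E_i$. To prove (a), reflect evenly across the faces of $(0,L)\times\mathcal Q$ and cut off in a thin collar. Each point has at most $2^d$ images. By (8.4), the coefficients at these images differ by a factor close to one. This gives (a).

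*Step 5: solutions that decay slowly.* We use a frequency function, as in [12]. Let $\tau\ge1$, and let $u_0\ne0$ be a real combination of Neumann eigenfunctions of $\mathcal Q$ with eigenvalues at most $\tau^2$. Let $u$ minimize the energy in one channel subject to $u(0,\cdot)=u_0$. Define
$$\mathsf H:=\int_{\mathcal Q}w\alpha u^2,\qquad\mathsf K:=\int_{\mathcal Q}w\alpha u_\sigma^2,\qquad\mathsf T:=\int_{\mathcal Q}w\,\Theta\nabla_\zeta u\cdot\nabla_\zeta u,$$
$$\mathsf I(\sigma):=\int_\sigma^L(\mathsf K+\mathsf T)=-\int_{\mathcal Q}w\alpha uu_\sigma .$$
The flux $\int_{\mathcal Q}w\alpha u_\sigma$ vanishes. Poincaré's inequality on $\mathcal Q$ thus gives $\mathsf I\le C(\mathsf K+\mathsf T)$, and hence $\int_\sigma^L\mathsf I\le C\,\mathsf I(\sigma)$.

After even reflection at $\sigma=L$, the coefficients are Lipschitz in $\sigma$. Difference quotients show that $u_\sigma\in H^1$ away from $\sigma=0$, and $\mathsf K(L)=0$. Testing the equation with $u_\sigma$ and using (8.4), we find
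$$(\mathsf K-\mathsf T)'=-(\beta+O(h^2))(\mathsf K+\mathsf T).$$
Integration from $\sigma$ to $L$, followed by an integration by parts, gives
$$\mathsf K-\mathsf T\le\beta\,\mathsf I+\int_\sigma^L\beta'\,\mathsf I+Ch^2\,\mathsf I\le(\beta+Ch^2)\,\mathsf I .$$
Moreover,
$$\mathsf I'=-2\mathsf K+(\mathsf K-\mathsf T),\qquad\mathsf H'=-2\mathsf I+(\beta+O(h^2))\mathsf H,\qquad\mathsf I^2\le\mathsf K\mathsf H .$$
The terms with $\beta$ cancel in the derivative of $\mathsf I/\mathsf H$. We obtain $(\mathsf I/\mathsf H)'\le Ch^2\,\mathsf I/\mathsf H$ as long as $\mathsf H>0$.

Comparison with $e^{-\tau\sigma}u_0$ gives $\mathsf I(0)\le(1+Ch)\tau\,\mathsf H(0)$. Since $L=O(1/h)$, it follows that $\mathsf I/\mathsf H\le(1+Ch)\tau$. The equation for $\mathsf H'$ then shows that $\mathsf H$ stays positive, and that
$$\mathsf H(\sigma)\ge c\,e^{-2(1+Ch)\tau L}\,\mathsf H(0)\qquad\text{for }0\le\sigma\le L. \tag{8.5}$$

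*Step 6: counting.* On the channel, the functional $v\mapsto\int a_0\nabla u\cdot\nabla v$ vanishes on constants and depends only on the trace of $v$ at $\sigma=0$. It is therefore represented by a field $F$ supported in $Z_0$, linear in $u_0$, with
$$\|F\|\le C_h\|\nabla u\|\le C_h'\sqrt\tau\,\|u_0\| .$$
By definition, $M_0F=\nabla u|_{Z_1}$.

We impose the single condition that $u$ has mean zero on the part $\sigma>L-1$. Then (8.5) and Poincaré's inequality give
$$\|M_0F\|\ge c_h\,\tau^{-1/2}e^{-(1+Ch)\tau L}\|F\|$$
on a space of dimension $(\kappa+o(1))\tau^{d-1}$. The operator $M_0$ is a direct sum over the channels. Hence
$$W(M_0)\ge(1+Ch)^{1-d}\sum_{\text{channels}}L^{1-d}.$$
By (8.3), the $n_0$ channels of the cell centered at $y$ contribute at least $(1-\eta)(1+\eta)^{1-d}h^{d-1}\ell(y)^{1-d}$ to the sum. As $h\to0$, these contributions form a Riemann sum for the left-hand side of (8.2), multiplied by $(1-\eta)(1+\eta)^{1-d}$. Choosing first $\eta$ and then $h$ small proves (b). ∎
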